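# STITCH2-FWL REVISITED: A SHORT EXPRESSIVITY PROOF FOR SEPARABLE AND SCHURIAN RIGID CONFIGURATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

STITCH2-FWL is a sparse pair refinement guided by block–cut and SPQR decompositions. Its main theorem concerns two finite simple graphs whose colored rigid configurations are separable and Schurian. For such graphs, Stitch equivalence, isomorphism, and dense 2-FWL equivalence coincide. We give a short proof that needs the hypothesis on only one of the graphs. Stable Stitch colors are already stable under every triple inside a skeleton, so a single induction that removes leaf skeletons builds the isomorphism. For the dense direction, the original proof invokes the decomposition theorem of Kiefer and Neuen. We replace it with a direct argument from Jacobi's determinant identity and the Perron–Frobenius theorem. Beyond textbook facts, we assume only the SPQR structure theorem.

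## 1 INTRODUCTION

How much of a decomposition must be decoded from colors before local maps can be glued? The Stitch paper (Anonymous Authors, 2026) restricts 2-FWL to triples inside skeletons and thins these further on cycles. It proves that this refinement and dense 2-FWL both decide isomorphism within the class $\mathcal C_{\mathrm{SS}}$, whose colored rigid configurations are separable and Schurian.

That proof occupies seven appendices. Its sparse direction uses unfoldings, deletion certificates, two simultaneous decoders, incidence forests, and a task procedure. Its dense direction imports a color-defined tree decomposition from Kiefer & Neuen (2022) and converts it to SPQR form.

Two observations remove most of this work. First, the pivots that Stitch omits on cycles would split no stable color class. After restoring them, we can recognize leaf skeletons by their simplicial vertices, delete them, and apply induction. Cut vertices, separation pairs, and separate components are handled by one extension step. Second, the generating function of closed walks at $v$ avoiding $a$ and $b$ is a quotient of two determinants indexed by $a,b,v$ alone. Dense colors therefore determine it, and a sum of Perron weights counts the components of $G-a-b$.

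The result is a complete proof that uses no lemma of the Stitch paper and no theorem of Kiefer and Neuen. It also shows that both refinements distinguish a member of $\mathcal C_{\mathrm{SS}}$ from every non-isomorphic graph, inside or outside the class. Section 5 lists the ideas retained from earlier work.

## 2 DECOMPOSITION, LINKS, AND CHORDS

Graphs are finite, simple, undirected, and unlabelled. They may be disconnected or empty.

**SPQR trees.** We use the following structure theorem (Di Battista & Tamassia, 1996; Gutwenger & Mutzel, 2001). Every block with at least three vertices has a unique reduced SPQR tree. Each node carries a *skeleton* on some vertices of the block. A skeleton is a cycle (S), at least three parallel edges on two vertices (P), or a simple 3-connected graph on at least four vertices (R). Its edges are real or virtual, and the real edges of all skeletons partition the edges of the block. Virtual edges come in twins, one pair for each tree edge. Adjacent skeletons share exactly the two ends of these twins, called a *pole pair*. The skeletons containing any given vertex form a subtree. No two S-nodes and no two P-nodes are adjacent.

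**One tree of bags.** Take as *bags* the vertex sets of all skeletons and bridges, together with one singleton for each cut vertex or isolated vertex. Keep the SPQR tree edges. Join the singleton of a cut vertex $v$ to one bag containing $v$ in each block at $v$, and connect the trees of different components arbitrarily into one tree. The *interface* of a tree edge is the intersection of its two bags. A *unit* is the bag of an S- or R-skeleton.

A pair of vertices, possibly equal, is *active* if some bag contains it. An active pair of distinct vertices is a *chord* if it is a nonadjacent pair of an S-skeleton, and a *link* otherwise. Let $\widehat G$ be the graph on $V(G)$ whose edges are the links and chords. In any graph, call $\{a,b\}$ a *separation pair* if deleting it leaves at least two components adjacent to both $a$ and $b$.

**Lemma 1 (Bags and separators).**

*(a) The bags form a tree decomposition of both $G$ and $\widehat G$. Each interface is a pole pair or has at most one vertex. Distinct bags share at most two vertices, and every clique of $\widehat G$ lies in a bag.*

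*(b) Two distinct vertices of a unit lie in another bag exactly when they form a virtual edge of that unit. They then lie in another unit. In particular, a chord lies in only one bag and is not an edge of $G$.*

*(c) The ends of a link cannot be separated in $G$ by deleting at most two other vertices.*

*(d) The separation pairs of $G$ are the pole pairs and the chords. Pole pairs are also separation pairs of $\widehat G$, and chords are not.*

These facts are standard. Appendix A derives them from the structure theorem.

## 3 STITCH AND ITS GUARANTEED CLASS

**The selector.** Stitch selects a triple $(a,t,b)$ in three situations:

- $a=t=b$;
- all three vertices lie in one bridge or one R-skeleton;
- all three lie in one S-skeleton that has $at$ or $tb$ as an edge.

We then call $t$ a *pivot* of $(a,b)$ and write $t\in\widehat N(a,b)$. The pairs that have a pivot are precisely the active pairs.

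By Lemma 1(a), a nonconstant, pairwise active triple lies in a bridge or a unit. By Lemma 1(b), the links in an S-skeleton are its edges, while all distinct pairs in a bridge or R-skeleton are links. Hence

$$t\in\widehat N(a,b)\iff a=t=b,\ \text{ or }\ a,t,b\text{ are pairwise active and }at\text{ or }tb\text{ is a link}.\tag{1}$$

**Refinement.** The color $c_0(a,b)$ of an active pair records equality and adjacency in the input graph. The update is

$$c_{i+1}(a,b)=\Big(c_i(a,b),\ \{\!\{(c_i(a,t),c_i(t,b)):t\in\widehat N(a,b)\}\!\}\Big).\tag{2}$$

The elements of the multiset are *messages*. We run (2) on $G$ and $H$ until their joint partition stops splitting, and call the resulting coloring $c$. Equally colored pairs then have equal message multisets. The color of a vertex $v$ is $c(v,v)$.

Dense 2-FWL applies the same rule to all pairs, with every vertex of the graph as a pivot. Its joint stable coloring is $d$. We write $G\equiv_{\mathrm{St}}H$ or $G\equiv_{\mathrm D}H$ when the multisets of $c$-colors or $d$-colors agree.

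**Rigid configurations.** A *coherent configuration* on $U$ is a partition of $U^2$ with three properties. The diagonal is a union of classes, and the transpose of a class is a class. Moreover, for any classes $r,s$, the *intersection number* $|\{t:(u,t)\in r,\ (t,v)\in s\}|$ depends only on the class of $(u,v)$.

The configuration is *separable* if every bijection from its classes to those of a coherent configuration that preserves intersection numbers is induced by a vertex bijection. It is *Schurian* if its class-preserving permutations act transitively on each class.

For an R-skeleton $R$, let $\sigma_R(u,v)$ say whether the pair is diagonal, a real edge, a virtual edge, or a nonedge of $R$. Color $V(R)^2$ by $(c,\sigma_R)$, including reverse and endpoint colors, and run dense refinement inside $V(R)$. The stable partition is a coherent configuration $\mathcal X_R(G)$. It does not depend on $H$, since messages stay within their own graph.

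**Definition 2 (Anonymous Authors, 2026).** The class $\mathcal C_{\mathrm{SS}}$ consists of the graphs $G$ for which every $\mathcal X_R(G)$ is separable and Schurian.

## 4 FROM LEAF MATCHING TO GLOBAL EXPRESSIVITY

**Theorem 3 (Expressivity).** *Let $G\in\mathcal C_{\mathrm{SS}}$, and let $H$ be any finite simple undirected unlabelled graph. Then*

$$G\equiv_{\mathrm{St}}H\iff G\cong H\iff G\equiv_{\mathrm D}H.$$

Theorem 3 of the Stitch paper is the case $H\in\mathcal C_{\mathrm{SS}}$. We state the ingredients here and prove them in Appendices B–D. Only Lemma 6 uses the class condition.

**Restoring the omitted pivots.** Let $J(a,b)$ be the set of all $t$ for which $(a,t)$ and $(t,b)$ are active. For pairwise active triples, write $(u_1,u_2,u_3)\approx(u_1',u_2',u_3')$ if $c(u_i,u_j)=c(u_i',u_j')$ for all $i,j$. A bijection between vertex sets is *color-preserving* if it and its inverse take active pairs to active pairs of the same $c$-color.

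**Lemma 4 (Full stability).** *Suppose $c(a,b)=c(a',b')$, with each pair in either graph. There is a bijection $t\mapsto t'$ from $J(a,b)$ to $J(a',b')$ such that $(a,t,b)\approx(a',t',b')$.*

**Removing leaves.** Call $W\subseteq V(G)\sqcup V(H)$ *admissible* if it is a union of vertex-color classes and every unit either lies in $W$ or meets it in at most two vertices. For $x\in W$, put

$$U_x=\{y\in W:(x,y)\text{ is active}\}.$$

Call $x$ *simplicial* if $U_x$ is pairwise active. Let $Z$ consist of the simplicial $x$ for which $U_x$ contains at most two non-simplicial vertices. The sets $U_x$ with $x\in Z$ are the *leaves*. A leaf $U$ has *interior* $U\cap Z$ and *boundary* $U\setminus Z$.

**Lemma 5 (Peeling).** *Let $W$ be nonempty and admissible. Then $Z$ is a nonempty union of vertex-color classes, and $W\setminus Z$ is admissible. Each leaf $U$ has at most two boundary vertices and satisfies $U_y=U$ for every interior $y$. A leaf with at least three vertices is a unit.*

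**Lemma 6 (Leaf matching).** *Let $G\in\mathcal C_{\mathrm{SS}}$, and let $W$ be admissible. Take $x\in Z\cap V(G)$, $x'\in Z\cap V(H)$, $a\in U_x$, and $a'\in U_{x'}$ with $c(x,a)=c(x',a')$. Then some color-preserving bijection $U_x\to U_{x'}$ sends $(x,a)$ to $(x',a')$.*

**Reading the selector.** A function of one, two, or three vertices of the same input is *readable* if the $d$-colors of the pairs among its arguments determine its value, by one rule for both inputs. In the next two lemmas, $G$ and $H$ are arbitrary.

**Lemma 7 (Components after two deletions).** *On each input's vertex set, let $K$ be a simple graph given by a common readable adjacency relation. Let $F$ be $\varnothing$, $\{a\}$, or $\{a,b\}$. The number of components of $K-F$ is a readable function of $(a,b)$. For $v\notin F$, the spectral radius of the component of $v$ in $K-F$ is a readable function of $(a,b,v)$. Being a separation pair of $K$ is readable.*

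**Lemma 8 (Readable selector).** *Being an active pair, a chord, or a link is readable.*

*Proof of Theorem 3.* Isomorphic graphs are densely equivalent. Next suppose $G\equiv_{\mathrm D}H$. By (1) and Lemma 8, the relation $t\in\widehat N(a,b)$ is readable. Stability of $d$ and induction on (2) make every $c_i$ a function of $d$ on active pairs. Activity is readable too, so $G\equiv_{\mathrm{St}}H$.

Now suppose $G\equiv_{\mathrm{St}}H$. We show by induction on $|W|$ that every admissible $W$ has a color-preserving bijection $W\cap V(G)\to W\cap V(H)$. When $W$ contains all vertices, this is an isomorphism, since edges are active and colors record adjacency. The case $W=\varnothing$ is trivial. Otherwise, Lemma 5 and induction give such a bijection $f$ for $W\setminus Z$.

Fix a pairwise active set $B$ of at most two vertices in the domain of $f$. Let $Z_B$ be the set of interior vertices of the leaves in $G$ with boundary $B$. Define $Z'_B$ in the same way for the leaves in $H$ with boundary $f(B)$. We claim there is a bijection $x\mapsto x'$ from $Z_B$ to $Z_B'$ such that each $U_x$ has a color-preserving bijection to $U_{x'}$ agreeing with $f$ on $B$.

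By Lemma 4, the color of $x$ determines $|U_x\setminus Z|$. If $B=\varnothing$, equality of the color multisets gives a bijection $Z_B\to Z'_B$ respecting vertex colors, and Lemma 6 applies with $a=x$. If $B=\{a,b\}$, possibly with $a=b$, then

$$Z_B=\{x\in J(a,b)\cap Z:|U_x\setminus Z|=|B|\}.$$

The bijection of Lemma 4 for $(a,b)$ and $(f(a),f(b))$ therefore restricts to $Z_B\to Z_B'$, with $c(x,a)=c(x',f(a))$. Lemma 6 maps $U_x$ to $U_{x'}$ and $a$ to $f(a)$. This map takes boundary to boundary, so it also sends $b$ to $f(b)$. The claim follows.

Identify $B$ with $f(B)$ through $f$. Say that two leaves with this boundary have the same *type* if a color-preserving bijection between them fixes $B$ pointwise. By the claim, each type accounts for equally many interior vertices in $G$ and in $H$. Leaves of one type have disjoint interiors of the same positive size, so the two graphs have equally many leaves of each type.

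For every $B$, match these leaves by type and extend $f$ over their interiors. In either graph, each active pair in $W$ lies within $W\setminus Z$ or within a leaf. The extension is therefore a color-preserving bijection. □

**Corollary 9 (Graphs without R-skeletons).** *If $G$ has no R-skeleton, both refinements distinguish it from every non-isomorphic graph.*

Indeed, the condition of Definition 2 is then vacuous.

## 5 RELATED WORK AND LIMITATIONS

The closest work is the Stitch paper, which contains the only earlier proof of the full two-sided theorem that we know. We retain these ideas from it, and prove each where it is used:

- the factorization (1);
- scanning a cycle by subtracting the previous message;
- deleting pieces with at most two boundary vertices, and counting pieces through their interiors;
- recognizing virtual edges by counting outside vertices;
- applying separability first and Schurianity second.

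Table 1 shows what changes.

**Table 1: Steps of the original proof and their replacements.**

| Stitch paper | This proof |
|---|---|
| Unfoldings and simulated decomposition (Appendices B–C) | Not needed |
| Registration times and simultaneous decoders (Appendix E) | Lemmas 4–6 |
| Responsibility tree, incidence forest, and task invariant (Appendices A and F) | Induction on the size of $W$ |
| Kiefer–Neuen decomposition and its normalization (Appendix G) | Lemmas 7–8 |

Chen et al. (2026) study the refinement that keeps all triples inside each unit, and treat graphs without R-skeletons by peeling. Lemma 4 says that Stitch colors are stable under their update. Reduction to 3-connected pieces is central to Kiefer et al. (2019), and Arvind et al. (2021) remove color classes of simplicial vertices from chordal graphs. Our treatment of R-leaves amounts to a strategy in the bijective pebble game of Hella (1996).

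That dense pair refinement detects separation pairs and the triconnected decomposition is due to Kiefer & Neuen (2022). Their proof is a substantial structural analysis based on distances, and their result underlies the recent planar theorem of García et al. (2026). Kiefer et al. (2019) had earlier used walk counts to detect separation pairs one dimension higher. The ingredients of Lemma 7 are also known. Godsil (1993) applies Jacobi's identity to walk generating functions, Cvetković et al. (1997) read connectivity from eigenvalues and angles, and Fürer (2010) relates these invariants to pair refinement. We have not seen them combined to detect separation pairs.

The class condition remains a sufficient one, and we give no new test for it. We do not address the enumeration premise for small R-skeletons or the equivalence question for Stitch-Plus.

## 6 CONCLUSION

When the rigid configurations of one graph are separable and Schurian, equal Stitch signatures yield an isomorphism by removing and reattaching leaves. On arbitrary graphs, closed-walk counts show that dense colors determine the Stitch selector. Together these arguments prove the expressivity theorem, with no condition on the second graph.

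## AI USE DISCLOSURE

An AI system developed the proofs and wrote this text. The proofs have not been formally verified.

## A DECOMPOSITION FACTS

*Proof of Lemma 1.* (a) By construction, the bags containing a vertex form a subtree, every edge of $\widehat G\supseteq G$ lies in a bag, and the interfaces are as stated. The intersection of two bags lies in every interface between them. The assertion on cliques is the Helly property of subtrees.

(b) If another bag contains both vertices, so does the first interface on the way to it. They therefore form a virtual edge. Conversely, a virtual edge leads to another unit or to a P-node. A P-node has at most one real edge, so it has a second virtual edge, which leads to another unit. Finally, every edge of $G$ is a bridge or a real skeleton edge, whereas a chord is a nonedge of its only skeleton.

(c) As in (b), each side of a tree edge with pole pair $\{a,b\}$ contains a unit of the block, and hence a third vertex of the block. The component of that vertex in $G-a-b$ stays on its side. It is adjacent to both poles because the block is 2-connected.

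Every virtual edge of a skeleton can thus be replaced by a path through the far side of its tree edge. These paths are internally disjoint, so $G$ contains a subdivision of each skeleton. Since S-nodes are not adjacent, a link is an edge of $G$ or lies in a P- or R-skeleton. In the latter case its ends are joined by three internally disjoint paths, by Menger's theorem for R.

(d) For a pole pair, the two components found in (c) lie on opposite sides of a tree edge. It is therefore a separation pair of both $G$ and $\widehat G$.

Let $ab$ be a chord of $S$. Every component of $G-V(S)$ or $\widehat G-V(S)$ has all its neighbors in one interface, and hence within one edge of $S$. The two arcs of the subdivided cycle therefore lie in different components of $G-a-b$, both adjacent to $a$ and $b$. In $\widehat G-a-b$, the clique $V(S)\setminus\{a,b\}$ lies in one component, and no other component is adjacent to both $a$ and $b$.

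Conversely, let $\{a,b\}$ be a separation pair of $G$. Some cycle through $a$ and $b$ meets two components of $G-a-b$. Consider the block containing this cycle, and suppose $\{a,b\}$ is neither a pole pair nor a chord. After deleting $a$ and $b$, every skeleton of the block stays connected, and adjacent skeletons still share a vertex. Skeleton edges are links, so by (c) the ends of each surviving one are connected in $G-a-b$. The rest of the block then lies in one component, a contradiction. □

## B SPARSE COLORS ARE STABLE UNDER ALL LOCAL TRIPLES

The selector is symmetric under reversal, so $c(a,b)$ determines $c(b,a)$, by induction on the rounds. By (1), an active pair of distinct vertices is a link exactly when its ends are among its pivots. Such pivots are recognized by a diagonal color in their messages. Colors therefore distinguish diagonals, links, and chords, and the color of a link determines the colors of its ends.

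### B.1 MATCHING LONG CYCLES

A *long cycle* is an S-skeleton with at least four vertices.

**Lemma 10 (Cycle matching).** *Let $a\ne b$ and $c(a,b)=c(a',b')$. The long cycles containing $a,b$ can be matched bijectively with those containing $a',b'$ so that matched cycles have a color-preserving bijection sending $(a,b)$ to $(a',b')$.*

*Proof.* Number a long cycle $a=v_0,v_1,\dots,v_{s-1}$ in either direction, and put

$$m_i=\big(c(a,v_i),\ c(v_i,v_{i+1}),\ c(a,v_{i+1})\big),\qquad 1\le i\le s-2.$$

For a chord $av_i$, the pivots $t$ such that $tv_i$ is a link are exactly $v_{i-1}$ and $v_{i+1}$. The color $c(a,v_i)$ determines the multiset of their two messages. Hence $m_{i-1}$ and $m_i$ determine each other. The two ends of the sequence are recognized by the link colors $c(a,v_1)$ and $c(a,v_{s-1})$. Any one term thus determines its own position and the entire sequence.

Consequently, if two numbered cycles have a term in common, they have equal length, and $v_k\mapsto v_k'$ preserves the colors of cycle edges and vertices. It also preserves the colors of chords, by induction on (2), because chords start as nonedges and have all their pivots on the cycle.

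If $ab$ is a chord, each of the two pairs lies in exactly one long cycle. Choose a cycle neighbor $t$ of $b$ and a pivot $t'$ of $(a',b')$ with the same message. Then $t'$ is a cycle neighbor of $b'$. Numbering the cycles so that $t$ follows $b$ and $t'$ follows $b'$ gives a common term.

If $ab$ is a link, number each long cycle containing it so that $v_1=b$. Sending the cycle to $v_2$ is a bijection onto the pivots $t$ of $(a,b)$ for which $at$ is a chord. Stability matches these pivots with those of $(a',b')$, preserving messages. Matched cycles then have the same $m_1$. □

### B.2 RESTORING THE OMITTED PIVOTS

*Proof of Lemma 4.* It suffices to find bijections with $c(a,t)=c(a',t')$ and $c(t,b)=c(t',b')$. Such bijections send $a$ to $a'$ and $b$ to $b'$. They therefore show that every pair color determines its endpoint colors, and $\approx$ follows.

If $ab$ is a chord, then $J(a,b)$ is the vertex set of its cycle, and Lemma 10 applies.

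Suppose $ab$ is a link. The vertices $t\in J(a,b)$ for which neither $at$ nor $tb$ is a chord are pivots, and stability matches them. The other vertices of $J(a,b)$ are partitioned by the sets $V(S)\setminus\{a,b\}$, where $S$ ranges over the long cycles containing $a,b$. Lemma 10 matches these.

Suppose $a=b$. Stability matches $a$ and the links at $a$, so it remains to count the chords $(a,t)$ of each color $\gamma$. For such a chord, exactly two links $ay$ satisfy $t\in J(a,y)$, namely the edges at $a$ of its cycle. The number of these chords is therefore

$$\frac12\sum_{y:\ ay\text{ a link}}\big|\{t\in J(a,y):c(a,t)=\gamma\}\big|.$$

By the link case, each summand is determined by $c(a,y)$. The multiset of these colors is determined by $c(a,a)$. □

## C RECOGNIZING AND MATCHING LEAVES

### C.1 LEAVES ARE DETERMINED BY COLORS

*Proof of Lemma 5.* A vertex $x\in W$ is simplicial exactly when $|J(x,y)\cap W|=|U_x|$ for every $y\in U_x$. By Lemma 4, this depends only on the color of $x$. The same then holds for the number of non-simplicial vertices in $U_x$. Thus $Z$ is a union of color classes.

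If $x$ and $y\in U_x$ are both simplicial, then $U_x\subseteq U_y\subseteq U_x$. The interior of a leaf $U$ therefore consists of all its simplicial vertices, each with $U_y=U$, and its boundary has at most two vertices.

To see that $Z\ne\varnothing$, choose an input that meets $W$ and intersect its bags with $W$. Repeatedly delete an end node whose bag is contained in its neighbor's. Then take an end node, or the only node, with bag $U$. At least one vertex of $U$ lies in no other remaining bag, and at most two lie in another one. Every vertex $x$ of the first kind has $U_x=U$ and is simplicial. These vertices belong to $Z$.

A leaf $U_x$ with at least three vertices lies in a unit, by Lemma 1(a). By admissibility that unit lies in $W$, and so it equals $U_x$. Finally, a unit inside $W$ that contains some $x\in Z$ is contained in the unit $U_x$, and hence equals it. At most two of its vertices survive in $W\setminus Z$, which is therefore admissible. □

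### C.2 ONE PAIR COLOR DETERMINES A LEAF

*Proof of Lemma 6.* Write $U=U_x$ and $U'=U_{x'}$. For an interior $y\in U$ and any $u\in U$, we have $J(y,u)\cap W=U$, and likewise in $U'$. Lemma 4 gives the following.

> (∗) Let $y\in U$ and $y'\in U'$ be interior, and let $u\in U$ and $u'\in U'$ satisfy $c(y,u)=c(y',u')$. Then there is a bijection $t\mapsto t'$ from $U$ to $U'$ with $(y,u,t)\approx(y',u',t')$. It sends $y$ to $y'$, $u$ to $u'$, and boundary onto boundary.

In particular, $|U|=|U'|$. The case $|U|=1$ is trivial. Otherwise we may assume $a\ne x$: if $a=x$, replace $a,a'$ by another vertex and its image under (∗). If $|U|\le3$, the bijection (∗) for $(x,a)$ is the required map.

If $U$ is a long cycle, Lemma 10 maps it onto a long cycle through $x',a'$, preserving colors and sending $(x,a)$ to $(x',a')$. The image lies in $W$, hence in $U'$, and has size $|U'|$. So it equals $U'$.

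**Rigid leaves.** It remains to treat $U=V(R)$ for an R-skeleton $R$. Call $(u,v)\in U^2$ and $(u',v')\in U'^2$ *tied* if $(y,u,v)\approx(y',u',v')$ for some interior vertices $y\in U$ and $y'\in U'$, called witnesses. The pairs $(x,a)$ and $(x',a')$ are tied, with witnesses $x,x'$.

We claim that any tied pairs admit a bijection $t\mapsto t'$ from $U$ to $U'$ that ties $(u,t)$ to $(u',t')$ and $(t,v)$ to $(t',v')$. There are three cases.

1. *One of $u,v$ is interior*, say $u$. Apply (∗) to $(u,v)$ and use $u,u'$ as witnesses.
2. *$u=v$ is a boundary vertex.* Apply (∗) to $(y,u)$ and keep the witnesses $y,y'$.
3. *$u,v$ are the two boundary vertices.* Apply (∗) to $(y,u)$. The bijection sends $u$ to $u'$ and hence $v$ to $v'$, so $y,y'$ are witnesses when $t\in\{u,v\}$. For interior $t$, apply (∗) again, to $(t,u)$ and $(t',u')$. This second bijection must also send $v$ to $v'$. Thus $(t,u,v)\approx(t',u',v')$, and $t,t'$ are witnesses.

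Now run dense refinement jointly inside $U$ and inside $U'$, starting from $c$. By the claim and induction on the rounds, tied pairs always have equal colors.

The stable partitions are coherent configurations, and they use the same colors. Indeed, $(x,a)$ and $(x',a')$ share a color. For any $u,v\in U$, the color of $(x,v)$ occurs in a message of $(x,a)$, and the color of $(u,v)$ occurs in a message of $(x,v)$. So every color on $U^2$ occurs on $U'^2$, and conversely by symmetry. By joint stability, matching classes of equal color preserves intersection numbers.

The configuration on $U$ is $\mathcal X_R(G)$, because $c$ already determines $\sigma_R$ on $U^2$. By Lemma 1(a,b), distinct $u,v\in U$ form a virtual edge exactly when $|J(u,v)|>|U|$, which $c(u,v)$ determines by Lemma 4. Any other pair is a real edge exactly when it is an edge of $G$.

Separability now gives a bijection $g:U\to U'$ preserving the refined colors, and hence $c$. The pairs $(x,a)$ and $(g^{-1}(x'),g^{-1}(a'))$ lie in the same class of $\mathcal X_R(G)$. Schurianity gives a class-preserving permutation $\alpha$ of $U$ taking the first pair to the second. The map $g\circ\alpha$ is the required bijection. □

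## D DENSE COLORS DETERMINE LINKS AND CHORDS

The color $d(a,b)$ determines $d(b,a)$, $d(a,a)$, and $d(b,b)$. Take a readable function of two or three vertices and let one argument range over the graph. By stability, the multiset of its values is a readable function of the remaining arguments. Sums, minima, and quantifiers over a vertex therefore preserve readability, and so do matrix products.

We use the Perron–Frobenius theorem in the following form (Brouwer & Haemers, 2012). The spectral radius of a connected graph is its largest adjacency eigenvalue. This eigenvalue is simple and has a positive eigenvector. Every nonempty proper induced subgraph has strictly smaller spectral radius.

### D.1 COUNTING COMPONENTS WITH CLOSED WALKS

*Proof of Lemma 7.* Let $A$ be the adjacency matrix of $K$. The entries of the formal power series

$$M=(I-zA)^{-1}=\sum_{\ell\ge0}z^\ell A^\ell$$

are readable. Write $M[F]$ for the principal submatrix on $F$, and let empty determinants equal one. Jacobi's complementary minor identity states that

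$$\det M[F]=\frac{\det(I-zA_{K-F})}{\det(I-zA)}.$$

For $v\notin F$, this identity, Cramer's rule, and the spectral theorem give

$$\frac{\det M[F\cup\{v\}]}{\det M[F]}=\big((I-zA_{K-F})^{-1}\big)_{vv}=\sum_i\frac{\phi_i(v)^2}{1-\lambda_i z}.\tag{3}$$

Here the $\phi_i$ form an orthonormal eigenbasis, with eigenvalues $\lambda_i$, for the component $C$ of $v$ in $K-F$.

The left side of (3) involves only pairs among $a,b,v$, so it is readable. The series $1/(1-\lambda z)$ for distinct $\lambda$ are linearly independent. Hence the largest $\lambda$ with a nonzero coefficient in (3) is readable, and so is that coefficient. By Perron–Frobenius, these are the spectral radius of $C$ and $\phi_C(v)^2$, where $\phi_C$ is the positive unit eigenvector of $C$.

The weights $\phi_C(v)^2$ sum to one on each component. Their sum over all $v\notin F$ is thus the number $k(F)$ of components of $K-F$, which is therefore readable.

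Finally, distinct $a,b$ lie in one component of $K$ exactly when $M_{ab}\ne0$. In that case, let $n_a$, $n_b$, and $n_{ab}$ count the components of $K-a-b$ adjacent to $a$ only, to $b$ only, and to both. Then

$$k(\{a\})=k(\varnothing)+n_a,\qquad k(\{b\})=k(\varnothing)+n_b,\qquad k(\{a,b\})=k(\varnothing)-1+n_a+n_b+n_{ab}.$$

So the condition $n_{ab}\ge2$ is readable. □

### D.2 RECOVERING THE BAGS FROM A HEIGHT FUNCTION

*Proof of Lemma 8.* We write the argument for $G$, and the same rules apply to $H$. Let $\mathcal F$ consist of the separation pairs of $G$ and all sets of at most one vertex. Write $\rho_F(v)$ for the spectral radius of the component of $v$ in $G-F$. Define the *height*

$$h(v)=\min\{\rho_F(v):F\in\mathcal F,\ v\notin F\}.$$

It is readable by Lemma 7.

Call a $u$–$v$ path *low* if all its inner vertices have height at most $\min(h(u),h(v))$. The existence of a low path is readable. Indeed, let $A$ be the adjacency matrix of $G$ and $D_\theta$ the diagonal indicator matrix of $h\le\theta$. A path with inner heights at most $\theta$ exists exactly when some $A(D_\theta A)^\ell$ has a nonzero $(u,v)$ entry.

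We claim that, for distinct $u,v$,

$$(u,v)\text{ is active}\iff\{u,v\}\text{ is a separation pair or there is a low }u\text{–}v\text{ path}.\tag{4}$$

By Lemma 1(d), chords are separation pairs and separation pairs are active. It remains to show that links have low paths and that inactive pairs have none.

**Links.** Let $uv$ be a link with $h(u)\le h(v)$. Choose $F$ attaining $h(u)$, and let $C$ be the component of $u$ in $G-F$. Every vertex of $C$ has height at most $h(u)$. The set $C$ has at most two outside neighbors, so by Lemma 1(c) the vertex $v$ lies in $C$ or is adjacent to it. A path to $v$ through $C$ is low.

**Inactive pairs.** We may assume that $u,v$ lie in one component of $G$. If a single vertex separates them, let $F$ consist of that vertex. Otherwise, let $F$ be an interface on the tree path between the bags containing $u$ and those containing $v$. This interface avoids $u,v$ and separates them, so it is a pole pair.

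In both cases $F$ belongs to $\mathcal F$ and is a minimal $u$–$v$ separator. Each vertex of $F$ therefore has neighbors in the components $C_u$ and $C_v$ of $u$ and $v$ in $G-F$.

No member of $\mathcal F$ meets both $C_u$ and $C_v$. Such a member would be a separation pair, and would thus lie both on a cycle and in a bag. The cycle is impossible when $|F|=1$. The bag is impossible when $|F|=2$, since $C_u$ and $C_v$ then occur only on opposite sides of a tree edge.

Take $a\in F$ and $F'\in\mathcal F$ attaining $h(a)$. Since $F'$ misses $C_u$ or $C_v$, the component of $a$ in $G-F'$ properly contains one of them. Hence

$$h(a)>\min(\rho_F(u),\rho_F(v))\ge\min(h(u),h(v)).$$

Every $u$–$v$ path has an inner vertex in $F$, so none is low. This proves (4).

Activity is now readable, so Lemma 7 also applies to $\widehat G$. By Lemma 1(d), the chords are the separation pairs of $G$ that are not separation pairs of $\widehat G$. The links are the remaining active pairs of distinct vertices. □
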